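# BREGMAN NONEXPANSIVE OPERATORS AND CONDITIONS FOR WEAK CONVERGENCE OF THE BUTNARIU–RESMERITA METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract**

Butnariu and Resmerita proposed a projection method for solving $Ax=0$, $x\in\Omega$, when $A$ is inverse strongly-monotone relative to a convex function $f$. They assert weak convergence when the solution is unique or the space is finite dimensional. Later results for such iterations use weak sequential continuity of $f'$ instead. For solvable equations and suitably reduced steps, we prove weak convergence without any of these three conditions in two settings: $f$ is a power of the norm of $L^p$, $2\le p<\infty$, or $f$ is coercive and $f'$ is Lipschitzian and strongly monotone on bounded sets. The set $\Omega$ must satisfy a compatibility condition, which holds whenever $f'(\Omega)$ is convex. Two counterexamples show that, in the second setting, the condition on $\Omega$ cannot be omitted and Lipschitz continuity cannot be weakened to uniform continuity.

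2020 Mathematics Subject Classification: 47H09, 47J25, 47J26.

Keywords: Bregman distance, relative projection, total convexity, inverse strongly-monotone operator, Jensen divergence, weak convergence.

## 1 Introduction

Let $X$ be a real reflexive Banach space and let $f:X\to\mathbb R$ be a differentiable convex function, with Fenchel conjugate $f^*$ and Bregman distance
$$D_f(y,x)=f(y)-f(x)-\langle f'(x),y-x\rangle .$$
Given an operator $A:X\to X^*$ and a nonempty closed convex set $\Omega\subseteq X$, denote by $Z$ the set of solutions of
$$Ax=0,\qquad x\in\Omega. \tag{1}$$
We study the iteration
$$y^0\in\Omega,\qquad y^{k+1}=P_\Omega\big(f'(y^k)-\lambda_k\alpha Ay^k\big), \tag{2}$$
where $\alpha>0$, $\lambda_k\in(0,1]$ and $P_\Omega$ is the projection onto $\Omega$ relative to $f$. Butnariu and Resmerita [6] analyzed it for $\lambda_k=1$. They call $A$ *inverse strongly-monotone on $\Omega$ relative to $f$* if the operator $T=f^{*\prime}\circ(f'-\alpha A)$ satisfies
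$$D_f(Tx,Ty)\le D_f(x,y),\qquad \forall x,y\in\Omega. \tag{3}$$
For such $A$, and $Z\neq\emptyset$, their Theorem 5.8 states that the weak accumulation points of $\{y^k\}$ solve (1). It also states that the whole sequence converges weakly if $Z$ is a singleton or $\dim X<\infty$. The statement needs a correction: for $X=\Omega=\mathbb R$, $f(x)=x^2/2$, $Ax=2x$ and $\alpha=1$, one has $y^k=(-1)^ky^0$. Shorter steps repair this. The harder question, which is our subject, is whether the whole sequence converges when the space is infinite dimensional and there are many solutions.

The usual answer is to assume that $f'$ is weakly sequentially continuous. Matsushita and Takahashi [11] do so for the iteration (2) with $f=\frac12\|\cdot\|^2$ and a wider class of self-mappings $T$ of $\Omega$. Conditions of the same kind appear in the work of Martín-Márquez, Reich and Sabach [10] and of Bùi and Combettes [5, Theorem 2.8]. They exclude the powers of the norm of $L^p[0,1]$ for $p\ne2$ (see [13]).

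Weak continuity can be avoided by changing the algorithm. Hybrid methods with additional projections converge strongly [15]. There are also weak convergence theorems for the powers of a self-mapping $T$, for their means, and for the ordinary convex combinations $(1-\lambda_k)y^k+\lambda_kTy^k$ (see [8], [9], [12]). For those schemes $D_f(y^k,z)$ decreases when $z\in Z$, and Opial's argument applies. The method (2) averages in $X^*$ and then projects. What decreases along it is $D_f(z,y^k)$, and this controls the sequence $\{f'(y^k)\}$ rather than $\{y^k\}$.

We show that, in the settings described below, $D_f(y^k,z)$ converges nevertheless. We approximate it by Jensen type divergences between $f'(y^k)$ and $f'(z)$. The operator $T$ decreases these divergences. A step of (2) may increase them, but the increases become summable after integration over the Jensen parameter. The idea of working on the segment from an iterate to a fixed point, and differentiating at an endpoint, is borrowed from Reich [14]. The description of a Jensen divergence as a minimal average of Bregman distances is well known (see [4]).

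The main result is Theorem 3.4. Suppose that (3) holds, $Z\neq\emptyset$, $\sup\lambda_k<1$ and $\sum\lambda_k=\infty$. The theorem gives weak convergence of (2) for all powers $r>1$ of the norm of $L^p$, $2\le p<\infty$, and for all coercive $f$ whose derivative is Lipschitzian and strongly monotone on bounded sets. It requires a condition on $\Omega$, stated in Subsection 3.1, which always holds for $\Omega=X$. It also contains two statements about the original step $\lambda_k=1$. Theorems 4.2 and 4.3 show that the hypotheses of [6] alone do not imply weak convergence, for any constant step $\lambda_k=\lambda\in(0,1)$. The unconstrained problem in $L^p$ with $1<p<2$ is not settled here.

## 2 Relative Projections and Accumulation Points

**2.1** The following conditions are in force in Sections 2 and 3.

**Assumption 1.**

(i) *The convex function $f$ is totally convex on bounded sets and Gâteaux differentiable, and $f'$ is uniformly continuous on bounded sets;*

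(ii) *$f$ is coercive, that is, $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$;*

(iii) *The inequality (3) holds and $Z\ne\emptyset$.*

Coercivity is not required in [6, Section 5]. We use it to pass from a bound on $D_f(z,y^k)$ to a bound on $y^k$; the argument given there concerns the level sets of $D_f(\cdot,z)$ instead. Conditions (i) and (ii) hold for $\frac1r\|\cdot\|^r$, $r>1$, in every uniformly convex and uniformly smooth space [16, Section 3.7].

By (i), $f$ is Lipschitzian on bounded sets. Moreover, by [6, Theorem 2.10], any two bounded sequences satisfy
$$D_f(a^k,b^k)\to0\ \Longrightarrow\ \|a^k-b^k\|\to0. \tag{4}$$

Put $W(\xi,x)=f(x)-\langle\xi,x\rangle+f^*(\xi)$, so that $W(f'(y),x)=D_f(x,y)$. For a nonempty closed convex set $K$, the relative projection $P_K\xi$ is the unique minimizer of $W(\xi,\cdot)$ on $K$. According to [6, Propositions 4.2 and 4.4], it exists and is characterized among the points of $K$ by
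$$\langle\xi-f'(P_K\xi),P_K\xi-x\rangle\ge0,\qquad\forall x\in K. \tag{5}$$
In particular, $P_X=f^{*\prime}=(f')^{-1}$. Define
$$\Delta_K(\xi,\eta)=W(\xi,P_K\eta)-W(\xi,P_K\xi)\ge0.$$
Then $\Delta_X=D_{f^*}$ and $D_{f^*}(f'(x),f'(y))=D_f(y,x)$. From (5) and the definition of $W$ we get
$$\langle f'(P_K\xi)-f'(P_K\eta),P_K\xi-P_K\eta\rangle\le\langle\xi-\eta,P_K\xi-P_K\eta\rangle=\Delta_K(\xi,\eta)+\Delta_K(\eta,\xi). \tag{6}$$
Coercivity makes $P_K$ bounded on bounded sets. By (4) and (6), it is also uniformly continuous on bounded sets.

**2.2** For a sequence generated by (2), write $u^k=f'(y^k)$ and $v^k=f'(Ty^k)=u^k-\alpha Ay^k$. Set
$$n^k=(1-\lambda_k)u^k+\lambda_kv^k-u^{k+1},\qquad 
\varepsilon_k=(1-\lambda_k)D_f(y^{k+1},y^k)+\lambda_kD_f(y^{k+1},Ty^k).$$
Expanding the definitions gives, for every $x\in X$,
$$(1-\lambda_k)W(u^k,x)+\lambda_kW(v^k,x)=W(u^{k+1},x)+\langle n^k,y^{k+1}-x\rangle+\varepsilon_k. \tag{7}$$
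By (5), the term $\langle n^k,y^{k+1}-x\rangle$ is nonnegative when $x\in\Omega$.

We consider two rules for the steps.

**(S1)** $\sup_k\lambda_k<1$ and $\sum_k\lambda_k=\infty$.

**(S2)** $\lambda_k=1$ for all $k$, and there is $z_0\in\Omega$ such that $\langle Ay,Ty-z_0\rangle\ge0$ for all $y\in\Omega$.

The inequality in (S2) is the inverse-monotonicity assumed in [6, Theorem 5.5]. The next result is a corrected form of [6, Theorem 5.8(i)]. Its proof uses standard arguments from [6] and [2].

**Proposition.** (i) *The sequences $\{y^k\}$, $\{Ty^k\}$, $\{u^k\}$, $\{v^k\}$ are bounded. For each $z\in Z$, the sequence $\{D_f(z,y^k)\}$ is nonincreasing and*
$$\sum_k\big(\varepsilon_k+\langle n^k,y^{k+1}-z\rangle\big)<\infty .$$

(ii) *Under (S1) or (S2), one has $Ay^k\to0$, and every weak accumulation point of $\{y^k\}$ belongs to $Z$.*

(iii) *If $\lambda_k=1$ for all $k$, then every weak accumulation point of the means $\frac1k\sum_{j<k}y^j$ belongs to $Z$.*

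**Proof:** (i) Since $Tz=z$, (3) gives $W(v^k,z)\le W(u^k,z)$. Monotonicity and summability now follow from (7) with $x=z$. The estimate
$$W(\xi,z)\ge\|\xi\|+f(z)-\sup_{\|x-z\|\le1}f(x)$$
shows that $\{u^k\}$ and $\{v^k\}$ are bounded. So are their images under $P_X$.

(ii) We first prove that $\|y^k-Ty^k\|\to0$. Assume (S1), fix $\epsilon>0$ and let $E=\{k:\|y^k-Ty^k\|\ge\epsilon\}$. For $k\in E$, the point $y^{k+1}$ is at distance at least $\epsilon/2$ from $y^k$ or from $Ty^k$. By (4) and (S1), there is $c>0$ such that $\varepsilon_k\ge c\lambda_k$ on $E$. Hence $\sum_{k\in E}\lambda_k<\infty$, and for each $k$ there is a first index $l(k)\ge k$ outside $E$.

By (7) with $x=y^k$, we have $D_f(y^k,y^{j+1})\le D_f(y^k,y^j)+M\lambda_j$, with $M$ independent of $j$ and $k$. Therefore
$$D_f(Ty^k,Ty^{l(k)})\le D_f(y^k,y^{l(k)})\le M\sum_{j\in E,\ j\ge k}\lambda_j\to0 .$$
By (4), $\limsup\|y^k-Ty^k\|\le\epsilon$, as required.

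Under (S2), the same conclusion follows from (4) and
$$D_f(z_0,y^{k+1})\le D_f(z_0,Ty^k)=D_f(z_0,y^k)-D_f(Ty^k,y^k)-\alpha\langle Ay^k,Ty^k-z_0\rangle .$$
In both cases, the uniform continuity of $f'$ gives $Ay^k\to0$.

For $x\in\Omega$, the function $L_x(y)=D_f(y,Tx)-D_f(y,x)$ is affine and continuous. By (3),
$$L_x(y^k)\le D_f(y^k,Tx)-D_f(Ty^k,Tx). \tag{8}$$
The right hand side tends to zero. Thus every weak accumulation point $\bar y$, which necessarily lies in $\Omega$, satisfies $L_x(\bar y)\le0$. The choice $x=\bar y$ gives $T\bar y=\bar y$.

(iii) Here $\varepsilon_k=D_f(y^{k+1},Ty^k)\to0$. The right hand side of (8) equals $D_f(y^k,Tx)-D_f(y^{k+1},Tx)+o(1)$, so its arithmetic means tend to zero. We conclude as in (ii). $\square$

## 3 Weak Convergence of the Method

**3.1** We use the following conditions on the constraint.

**(C1)** The set $f'(\Omega)$ is convex.

**(C2)** The inequality (3) holds for all $x,y\in X$, and $Z\cap\operatorname{int}\Omega\ne\emptyset$.

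**(C3)** $T(\Omega)\subseteq\Omega$.

Our two settings are as follows.

**(A)** $X=L^p$ over a $\sigma$-finite measure space, $2\le p<\infty$, $f=\frac1r\|\cdot\|^r$ with $r>1$, and (C1) or (C2) holds.

**(B)** The derivative $f'$ is Lipschitzian and strongly monotone on each bounded set, and (C1), (C2) or (C3) holds.

Condition (C1) holds when $\Omega=X$, and for every $\Omega$ when $f=\frac12\|\cdot\|^2$ on a Hilbert space. For the functions in (A), it holds for the positive cone, for balls centered at zero and, if $r=p$, for order intervals. A typical function for (B) is $f(x)=\int_0^1\varphi(x(t))\,dt$ on $L^2[0,1]$, where $0<c\le\varphi''\le C$.

**3.2** Fix $w\in X^*$ and write $\xi_s=(1-s)\xi+sw$ for $\xi\in X^*$ and $s\in[0,1]$. The special properties of $f$ enter only through the inequality
$$\int_0^\sigma\Delta_K(\xi_s,\eta_s)\,ds\le C\,D_{f^*}(\xi,\eta). \tag{9}$$

**Lemma.** *Let $B\subset X^*$ be bounded and let $a>0$. In each of the following cases there are $\sigma\in(0,1)$ and $C>0$ such that (9) holds for all the indicated $\xi,\eta$:*

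(i) *$f$ is as in (B), $K$ is any nonempty closed convex set, and $\xi,\eta\in B$;*

(ii) *$f$ is as in (A) with $r=p$, $K=X$, and $\xi,\eta\in X^*$;*

(iii) *$f$ is as in (A), $K=X$, $\xi,\eta\in B$ and $\|\eta\|\ge a$.*

**Proof:** (i) Take a ball containing $P_K\xi_s$ and $P_X\xi$ for all $\xi\in B$ and $s\in[0,1]$. Let $\mu$ and $L$ be constants of strong monotonicity and Lipschitz continuity of $f'$ on this ball. By (6), $\|P_K\xi_s-P_K\eta_s\|\le\|\xi-\eta\|/\mu$, and hence $\Delta_K(\xi_s,\eta_s)\le\|\xi-\eta\|^2/\mu$. On the other hand,
$$D_{f^*}(\xi,\eta)\ge\frac\mu2\|P_X\xi-P_X\eta\|^2\ge\frac{\mu}{2L^2}\|\xi-\eta\|^2 .$$

(ii) For $\rho>1$, let $d_\rho$ be the Bregman distance of $|t|^\rho/\rho$ on $\mathbb R$. Up to positive factors depending only on $\rho$,
$$d_\rho(b,c)\asymp(|b|+|c|)^{\rho-2}(b-c)^2. \tag{10}$$
Indeed, both sides are homogeneous of degree $\rho$, and on the compact set $|b|+|c|=1$ their ratio extends to a continuous positive function.

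Let $q=p/(p-1)\in(1,2]$. We claim that
$$\int_0^1|1+s\beta|^{q-2}\,ds\le\frac2{q-1},\qquad\forall\beta\in\mathbb R. \tag{11}$$
If $\beta\ge-1$, the integrand is at most $(1-s)^{q-2}$. If $\beta<-1$, the integral equals $\frac{1+(|\beta|-1)^{q-1}}{(q-1)|\beta|}$. This proves the claim.

Now take real numbers $b\ne c$ and $w$, and let $m$ be one of $b,c$ having the larger modulus. Then $m_s=m(1+s\beta)$ with $\beta=w/m-1$. Since $q\le2$ and $|m|\ge(|b|+|c|)/2$, (10) and (11) yield
$$\int_0^1d_q(b_s,c_s)\,ds\le C_1(b-c)^2|m|^{q-2}\int_0^1|1+s\beta|^{q-2}\,ds\le C_2\,d_q(b,c).$$
The constants depend only on $q$. Apply this pointwise to $\xi,\eta,w\in L^q$ and integrate over the measure space.

(iii) Let $G_\rho=\frac1\rho\|\cdot\|^\rho$ on $L^q$. For $\eta\ne0$, let $j\eta$ be the unit vector of $L^p$ with $\langle\eta,j\eta\rangle=\|\eta\|$. Then
$$D_{G_\rho}(\xi,\eta)=d_\rho(\|\xi\|,\|\eta\|)+\|\eta\|^{\rho-1}\big(\|\xi\|-\langle\xi,j\eta\rangle\big).$$
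Both terms are nonnegative. By (10), any two of the distances $D_{G_\rho}$ are comparable as long as $\xi,\eta$ stay bounded and $\|\eta\|\ge a/2$. Choose $\sigma$ so that $\|\eta_s\|\ge a/2$ whenever $s\le\sigma$, $\eta\in B$ and $\|\eta\|\ge a$. The inequality for $G_q$ proved in (ii) then passes to $f^*=G_{r/(r-1)}$. $\square$

**3.3** We can now control the Bregman distance with its arguments in reverse order.

**Proposition.** *Suppose that (A) or (B) holds. In case (A) with $r\ne p$, suppose also that $\liminf\|y^k\|>0$. Then, for arbitrary steps $\lambda_k\in(0,1]$ and every $z\in Z$, the sequence $\{D_f(y^k,z)\}$ converges.*

**Proof:** Let $w=f'(z)$. Take $K=X$ under (C1) or (C2), and $K=\Omega$ otherwise. Define
$$F_s(\xi,x)=(1-s)W(\xi,x)+sW(w,x),\qquad\Psi_s(\xi)=\min_{x\in K}F_s(\xi,x)\ge0 .$$
The functions $F_s(\xi,\cdot)$ and $W(\xi_s,\cdot)$ differ by a constant. Thus the minimum is attained at $P_K\xi_s$, and
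$$F_s(\xi,P_K\eta)=\Psi_s(\xi)+\Delta_K(\xi_s,\eta),\qquad\forall\xi,\eta\in X^*. \tag{12}$$

Put $x^k_s=P_Ku^k_s$. These points are bounded uniformly in $k$ and $s$, and they belong to $\Omega$ unless we are in case (C2). In all cases, $Tx_s^k\in K$ and (3) applies to the pairs $(x_s^k,y^k)$ and $(x_s^k,z)$. Consequently,
$$\Psi_s(v^k)\le(1-s)D_f(Tx_s^k,Ty^k)+sD_f(Tx_s^k,Tz)\le F_s(u^k,x_s^k)=\Psi_s(u^k). \tag{13}$$

Next, there is a summable sequence $e_k\ge0$ such that
$$\langle n^k,y^{k+1}-x_s^{k+1}\rangle\ge-e_k,\qquad\forall s\in[0,1].$$
Except in case (C2), we may take $e_k=0$. In case (C2), $\Omega$ contains a ball of some radius $\epsilon>0$ centered at a solution $z_1$. Then $\epsilon\|n^k\|\le\langle n^k,y^{k+1}-z_1\rangle$, so $\sum\|n^k\|<\infty$ by Proposition 2.2(i). A multiple of $\|n^k\|$ serves as $e_k$.

Write (7) for $x=x_s^{k+1}$, multiply it by $1-s$ and add $sW(w,x)$. Using (12) and (13), we obtain
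$$\begin{aligned}
\Psi_s(u^{k+1})&\le(1-\lambda_k)F_s(u^k,x_s^{k+1})+\lambda_kF_s(v^k,x_s^{k+1})+e_k\\
&\le\Psi_s(u^k)+(1-\lambda_k)\Delta_K(u_s^k,u_s^{k+1})+\lambda_k\Delta_K(v_s^k,u_s^{k+1})+e_k .
\end{aligned}$$
By Lemma 3.2, for all small $\sigma>0$ and all large $k$,
$$\int_0^\sigma\Psi_s(u^{k+1})\,ds\le\int_0^\sigma\Psi_s(u^k)\,ds+C\varepsilon_k+e_k .$$
The errors are summable. Hence the nonnegative numbers $V_\sigma^k=2\sigma^{-2}\int_0^\sigma\Psi_s(u^k)\,ds$ converge as $k\to\infty$.

Finally, $P_Ku^k=y^k$ and $F_s(u^k,y^k)=sD_f(y^k,z)$. So (12) and (6) give
$$0\le sD_f(y^k,z)-\Psi_s(u^k)=\Delta_K(u_s^k,u^k)\le s\,\|w-u^k\|\,\|P_Ku_s^k-P_Ku^k\| .$$
Since $P_K$ is uniformly continuous on bounded sets, $V_\sigma^k\to D_f(y^k,z)$ as $\sigma\to0$, uniformly in $k$. A uniform limit of convergent sequences is convergent. $\square$

**3.4** Here is the main result. It requires no uniqueness of the solution, no restriction on the dimension, and no weak continuity of $A$ or $f'$.

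**Theorem.** *Suppose that Assumption 1 and one of the conditions (A), (B) hold. Let $\{y^k\}$ be generated by (2).*

(i) *Under (S1) or (S2), the sequence $\{y^k\}$ converges weakly to a solution of (1), and $\|Ay^k\|\to0$.*

(ii) *Suppose that $\lambda_k=1$ for all $k$ and, in case (A), that $r=p$. Then the means $\frac1k\sum_{j<k}y^j$ converge weakly to a solution of (1).*

**Proof:** (i) By Proposition 2.2, the sequence is bounded, $Ay^k\to0$, and all weak accumulation points belong to $Z$.

If $\liminf\|y^k\|=0$, then $0\in Z$. The nonincreasing sequence $\{D_f(0,y^k)\}$ has a subsequence tending to zero, so $y^k\to0$ by (4).

Otherwise Proposition 3.3 applies. Let $z_1,z_2$ be weak accumulation points. The difference $D_f(y^k,z_1)-D_f(y^k,z_2)$ equals $\langle f'(z_2)-f'(z_1),y^k\rangle$ plus a constant. Hence the latter sequence converges. Computing its limit along the two subsequences gives $\langle f'(z_2)-f'(z_1),z_2-z_1\rangle=0$, and therefore $z_1=z_2$.

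(ii) Weak accumulation points $z_1,z_2$ of the means belong to $Z$ by Proposition 2.2(iii). By Proposition 3.3, the sequence $\langle f'(z_2)-f'(z_1),y^k\rangle$ converges, and so do its means. Again $z_1=z_2$. $\square$

**3.5** Norm convergence may fail in Theorem 3.4 already for $p=r=2$ (see [7]).

For $1<p<2$ the inequality (9) fails in general, and our argument gives only a partial result. Let $r=p$ and $\Omega=\{x:e\le x\le Me\}$, where $0\le e\in L^p$ and $M\ge1$. Then (C1) holds, and $|w|\le M^{p-1}|\eta|$ for all $w,\eta\in f'(\Omega)$. Since $q>2$, (10) gives (9) for such $w,\eta$. These are the only ones used in Proposition 3.3, so Theorem 3.4 remains true for these constraints. We do not know whether it holds for $1<p<2$ and $\Omega=X$.

## 4 Two Counterexamples

**4.1** In this section $X$ is a separable Hilbert space identified with its dual, $\alpha=1$, and $\lambda_k=\lambda$ for a given $\lambda\in(0,1)$. We construct a convex function $g$ and an operator $S$, and put $f=g^*$ and $A=f'-S\circ f'$. Then (3) becomes
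$$D_g(Su,Su')\le D_g(u,u'),\qquad\forall u,u'\in f'(\Omega), \tag{14}$$
and (2) becomes $y^{k+1}=P_\Omega((1-\lambda)u^k+\lambda Su^k)$.

Both examples move mass ever more slowly through the coordinates of $\ell^2$, in the spirit of the examples of Genel and Lindenstrauss [7] and Baillon [3]. Let $\{e_n\}_{n\ge1}$ be the usual basis of $\ell^2$ and let $U$ be the right shift. Let $\nu_n:[0,\infty)^2\to[0,\infty)$ be continuous functions such that
$$a^2+\kappa_nb^2\le\nu_n(a,b)^2\le a^2+b^2,\qquad\kappa_n\in(0,1],\qquad\prod_n\kappa_n>0. \tag{15}$$
Given $\delta_n\in(0,1)$ for $n\ge1$, define vectors $r^k,\zeta_n^k\in\ell^2$ by $r^0=e_1$, $\zeta_n^0=0$ and
$$\begin{aligned}
r_n^{k+1}&=(1-\lambda)r_n^k+\lambda\nu_n\big(\sqrt{1-\delta_n}\,r_n^k,\ \sqrt{\delta_{n-1}}\,r_{n-1}^k\big),\\
\zeta_n^{k+1}&=(1-\lambda)\zeta_n^k+\lambda\big(U\zeta_n^k+\sqrt{\delta_n}\,r_n^k\,e_1\big).
\end{aligned} \tag{16}$$
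Here $\delta_0$, $r_0^k$ and $\zeta_0^k$ are taken to be zero.

**Lemma.** *One has $\|r^k\|\le1$, and $\zeta_n^k\to0$ as $k\to\infty$ for each $n$. The numbers $\delta_n$ can be chosen so that $\sum_n\|\zeta_n^k\|^2\le2$ for all $k$ and $\|r^{k_n}-\beta e_n\|\to0$ for some $\beta>0$ and some $k_1<k_2<\cdots$.*

**Proof:** By convexity of the square,
$$(r_n^{k+1})^2\le(1-\lambda\delta_n)(r_n^k)^2+\lambda\delta_{n-1}(r_{n-1}^k)^2,\qquad
\|\zeta_n^{k+1}\|^2\le\|\zeta_n^k\|^2+\lambda\delta_n(r_n^k)^2 .$$
Summing these inequalities shows that $\|r^k\|$ decreases to a limit $\beta$, and that
$$\Phi_n:=\lambda\delta_n\sum_k(r_n^k)^2\le1,\qquad\sum_{j>n}(r_j^k)^2\le k\delta_n,\qquad\|\zeta_n^k\|^2\le\min\{1,k\delta_n\}. \tag{17}$$

With $\vartheta_n=1-\lambda+\lambda\sqrt{1-\delta_n}<1$, we have
$$\vartheta_nr_n^k\le r_n^{k+1}\le\vartheta_nr_n^k+r_{n-1}^k .$$
The upper estimate gives $\sum_kr_n^k<\infty$, by induction on $n$. Let $R=(1-\lambda)I+\lambda U$. The coordinates of $R^ke_1$ are binomial probabilities, so $\|R^ke_1\|\to0$. Hence
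$$\zeta_n^k=\lambda\sqrt{\delta_n}\sum_{j<k}r_n^j\,R^{k-1-j}e_1\to0 .$$
Since $1-\vartheta_n^2\le2(1-\vartheta_n)\le\lambda\delta_n/(1-\delta_n)$, the lower estimate gives $\Phi_n\ge(1-\delta_n)(r_n^j)^2$ for every $j$.

The first $n$ coordinates of $r^k$, as well as $\zeta_n^k$, depend only on $\delta_1,\dots,\delta_n$. Let $\bar r_n^k$ be the value of $r_n^k$ when $\delta_n$ is replaced by $0$. It increases with $k$ to a limit $l_n\le1$, and $l_1=1$.

To estimate $l_{n+1}$, write $a_k=\bar r_{n+1}^k$, $b_k=\sqrt{\delta_n}\,r_n^k$ and $\nu=\nu_{n+1}(a_k,b_k)$. Then $0\le\nu-a_k\le\sqrt{\delta_n}$ and $a_{k+1}-a_k=\lambda(\nu-a_k)$, so
$$a_{k+1}^2-a_k^2=\lambda(\nu^2-a_k^2)-\lambda(1-\lambda)(\nu-a_k)^2\ge\lambda\kappa_{n+1}b_k^2-\sqrt{\delta_n}\,(a_{k+1}-a_k).$$
Summing over $k$, we find that for every $j$
$$l_{n+1}^2\ge\kappa_{n+1}\Phi_n-\sqrt{\delta_n}\ge\kappa_{n+1}(1-\delta_n)(r_n^j)^2-\sqrt{\delta_n}. \tag{18}$$

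Put $k_0=0$, and suppose that $\delta_1,\dots,\delta_{n-1}$ have been chosen with $l_n>0$. Choose $k_n>k_{n-1}$ such that $(\bar r_n^{k_n})^2>(1-2^{-n})l_n^2$ and
$$\sum_{j<n}(r_j^k)^2+\|\zeta_{n-1}^k\|^2\le2^{-n},\qquad\forall k\ge k_n. \tag{19}$$
As $\delta_n\to0$, we have $r_n^{k_n}\to\bar r_n^{k_n}$. By (18), we can therefore choose $\delta_n\le2^{-n}/k_n$ such that
$$(r_n^{k_n})^2\ge(1-2^{-n})l_n^2,\qquad l_{n+1}^2\ge\kappa_{n+1}(1-2^{-n})l_n^2 .$$
With these choices $\inf_nl_n>0$, and hence $\beta>0$.

By (17) and (19), $\|r^{k_n}-r_n^{k_n}e_n\|\to0$, which implies $r_n^{k_n}\to\beta$. The same estimates give $\|\zeta_n^k\|^2\le2^{-n}$ unless $k_n<k<k_{n+1}$. For each $k$ there is at most one such exceptional $n$, and its term is at most $1$. $\square$

**4.2** The first example shows that the condition on $\Omega$ cannot be removed from (B).

**Theorem.** *For each $\lambda\in(0,1)$ there are a function $f$ on a Hilbert space $X$ with Lipschitzian and strongly monotone derivative, a closed linear subspace $\Omega$, and an operator $A$ satisfying $A0=0$ and (3) on all of $X$, such that a sequence generated by (2) with $\lambda_k=\lambda$ does not converge weakly.*

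**Proof:** Let $X=\mathbb R\times\ell^2\times\ell^2$, with elements $u=(t,x,\hat x)$. Take a smooth compactly supported function $\chi$ with $\chi(s)=s$ on $[0,1]$, and put
$$g(u)=\tfrac12\|u\|^2+\epsilon\,\chi(\|x\|^2)\sin t .$$
Choose $\epsilon>0$ so small that $\frac12I\le g''\le\frac32I$ and $2\epsilon|\chi'|<1$. Then $f=g^*$ has the required properties.

Define $Su=(t,Nx,N\hat x)$, where
$$(Nx)_n=\big((1-\delta_n)x_n^2+\delta_{n-1}x_{n-1}^2\big)^{1/2}.$$
The map $N$ preserves norms, and $\langle Nx,Nx'\rangle\ge\langle x,x'\rangle$ by the Cauchy–Schwarz inequality. When $t,t'$ and the norms of $x,\hat x,x',\hat x'$ are fixed, $D_g(u,u')$ is a decreasing function of $\langle x,x'\rangle$ and of $\langle\hat x,\hat x'\rangle$. Thus (14) holds on $X$. Also $A0=0$.

Let $\phi_0=0$ and $\phi_n=\frac\pi2|\sin\ln n|$ for $n\ge1$. The map $Vr=((r_n\cos\phi_n)_n,(r_n\sin\phi_n)_n)$ is a linear isometry of $\ell^2$ into $\ell^2\times\ell^2$. Put $\Omega=\mathbb R\times V(\ell^2)$. For $b=(x,\hat x)$ with $\|b\|\le1$, one has $g'(0,b)=(\epsilon\|x\|^2,b)$. It follows from (5) that $P_\Omega(0,b)=g'(0,VV^*b)$.

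Starting at $y^0=g'(0,Ve_1)$, we therefore obtain $y^k=g'(0,Vr^k)$, where $r^k$ satisfies (16) with
$$\nu_n(a,b)=\cos\phi_n\sqrt{a^2\cos^2\phi_n+b^2\cos^2\phi_{n-1}}+\sin\phi_n\sqrt{a^2\sin^2\phi_n+b^2\sin^2\phi_{n-1}} .$$
The Cauchy–Schwarz inequality gives the upper bound in (15). The triangle inequality in $\mathbb R^2$ gives the lower bound with $\kappa_n=\cos^2(\phi_n-\phi_{n-1})$. The product of these numbers is positive, because $|\phi_n-\phi_{n-1}|$ is less than $\pi/2$ and is $O(1/n)$.

Choose the $\delta_n$ by Lemma 4.1. The first coordinate of $y^{k_n}$ is then $\epsilon\beta^2\cos^2\phi_n+o(1)$, which has no limit. $\square$

**4.3** In the second example (C1) holds and the constraint is never active in the projection step. Convergence fails because of the averaging in $X^*$.

**Theorem.** *For each $\lambda\in(0,1)$ there are a Hilbert space $X$ and data $f,\Omega,A$ satisfying Assumption 1 and (C1), with $f'$ strongly monotone and uniformly continuous on $X$, such that a sequence generated by (2) with $\lambda_k=\lambda$ does not converge weakly.*

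**Proof:** For $m\ge1$, let $\rho_m=8^{-m}$, $N_m=4\cdot64^m$ and $q_m(t)=4^{-m}+t$. Split the positive integers into consecutive blocks $I_1,\{j_1\},I_2,\{j_2\},\dots$, where $I_m$ has $N_m$ elements. Define affine functions by $c_1(t)=1+2t$ and
$$c_{n+1}(t)=\begin{cases}c_n(t)-q_m(t)/N_m&\text{if }n\in I_m,\\ c_n(t)+t&\text{if }n=j_m.\end{cases}$$
Then $c_n(t)=a_n+b_nt$ with $\frac23\le a_n\le1$ and $1\le b_n\le2$. Moreover, $b_{j_m}=1$ and $b_{j_m+1}=2$.

Let $X$ be the Hilbert direct sum of $\mathbb R$, $\ell^2$ and the spaces $(\ell^2)^{I_m}$, $m\ge1$. Write its elements as $u=(t,x,h)$, where $h=(h_m)_m$ and $h_m=(h_{m,n})_{n\in I_m}$. With $\gamma(t)=1000(e^t-t)$, put
$$g_0(u)=\gamma(t)+\frac12\sum_nc_n(t)x_n^2+\frac12\sum_mq_m(t)\|h_m\|^2 .$$
Its derivative is $g_0'(u)=\big(\Gamma(u),(c_n(t)x_n)_n,(q_m(t)h_m)_m\big)$, where
$$\Gamma(u)=\gamma'(t)+\frac12\sum_nb_nx_n^2+\frac12\|h\|^2 .$$
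We use the closed convex sets
$$\begin{aligned}
Q&=\{u:0\le t\le\tfrac12,\ \|x\|\le2,\ \|h_m\|\le2\rho_m\text{ for all }m\},\\
Q_0&=\{u\in Q:\Gamma(u)\le2,\ \|h_m\|\le\rho_m\text{ for all }m\}.
\end{aligned}$$
For fixed $t,t'$, an affine function $c$ and Hilbert space vectors $w,w'$, write
$$E_c(w,w')=\tfrac12c(t')\|w-w'\|^2+\tfrac12\big(c(t)-c(t')\big)\big(\|w\|^2-\|w'\|^2\big).$$
Direct expansion gives
$$D_{g_0}(u,u')=D_\gamma(t,t')+\sum_nE_{c_n}(x_n,x_n')+\sum_mE_{q_m}(h_m,h_m'). \tag{20}$$

*Step 1: The function $f$.* Let
$$\omega(u)=\frac18\Big(t^2+\|x\|^2+\sum_m4^{-m}\|h_m\|^2\Big),\qquad g_1=g_0-\omega .$$
The function $g_1$ has the same form as $g_0$. Denote the components $x_n,h_m$ collectively by $w_i$, and their weights $c_n-\frac14$, $q_m-4^{-m-1}$ in $g_1$ by $\hat c_i$. These weights have slopes $\hat b_i\in[1,2]$ and take values in $(0,2]$ on $[0,\frac12]$. On $Q$ we have $\sum_i\|w_i\|^2/\hat c_i(0)\le10$.

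For $u,u'\in Q$, put $\Sigma=\sum_i\hat c_i(t')\|w_i-w_i'\|^2$. By the Cauchy–Schwarz inequality,
$$\Big|\sum_i\hat b_i\big(\|w_i\|^2-\|w_i'\|^2\big)\Big|\le2\sqrt{40\Sigma}\le13\sqrt\Sigma .$$
The analogue of (20) for $g_1$ now yields
$$D_{g_1}(u,u')\ge499(t-t')^2+\tfrac12\Sigma-\tfrac{13}2|t-t'|\sqrt\Sigma\ge(t-t')^2+\tfrac14\Sigma .$$
The same Cauchy–Schwarz estimate controls the first coordinate of $g_1'(u)-g_1'(u')$. The other coordinates are $\hat c_i(t')(w_i-w_i')+\hat b_i(t-t')w_i$. Hence, for some constant $C$,
$$\|g_1'(u)-g_1'(u')\|^2\le C\,D_{g_1}(u,u'),\qquad\forall u,u'\in Q .$$

The extension theorem of Azagra and Mudarra [1] states that values and gradients satisfying such an inequality on a subset of a Hilbert space are those of a convex function with Lipschitzian derivative on the whole space. Let $G$ be such a function, so that $G=g_1$ and $G'=g_1'$ on $Q$. Define
$$g(u)=G(u)+\omega(u)+\frac12\sum_m\big(\|h_m\|-2\rho_m\big)_+^2 .$$
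The last term is half the squared distance to a closed convex set. Thus $g$ is convex, $g'$ is Lipschitzian, and $g=g_0$, $g'=g_0'$ on $Q$.

Let $d_m=\|h_m-h_m'\|$. The contribution of the $m$-th summand of the last term to $\langle g'(u)-g'(u'),u-u'\rangle$ is nonnegative, and it is at least $d_m^2-4\rho_md_m\ge\frac12d_m^2-8\rho_m^2$. Use this bound for $m>J$, and use $\omega$ for the remaining coordinates. We get
$$\langle g'(u)-g'(u'),u-u'\rangle\ge4^{-J-1}\|u-u'\|^2-64^{-J},\qquad\forall u,u'\in X,\ J\ge1 .$$
It follows that $g$ is coercive, so $g'$ is onto. If $\|u-u'\|\ge\epsilon$, then $\|g'(u)-g'(u')\|\ge4^{-J-1}\epsilon-64^{-J}/\epsilon$, which is positive for large $J$. Therefore $f=g^*$ is finite and differentiable, and $f'=(g')^{-1}$ is uniformly continuous. Since $g'$ is Lipschitzian, $f$ is strongly convex. In particular, Assumption 1(i) and (ii) hold.

*Step 2: The set $\Omega$.* Put $\Omega=g'(Q_0)$. This set is closed, and $f'(\Omega)=Q_0$ is convex. To prove that $\Omega$ is convex, use the coordinates $(t,v,\pi)$, where $v_n=c_n(t)x_n$ and $\pi_m=q_m(t)h_m$. Consider the convex set
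$$Y=\{(t,v,\pi):0\le t\le\tfrac12,\ \|v\|\le4,\ \|\pi_m\|\le\rho_mq_m(t)\text{ for all }m\}.$$
Since $\Gamma\le2$ and $t\ge0$ force $\|x\|\le2$, we have
$$\Omega=\{(\Gamma(t,v,\pi),v,\pi):(t,v,\pi)\in Y,\ \Gamma(t,v,\pi)\le2\}.$$

We claim that $\Gamma$ is convex on $Y$. Along a segment in $Y$, a component $w$ whose weight $c$ has slope $b$ satisfies $c\ddot w+2b\dot t\dot w=0$. Hence
$$\big(\tfrac12\|w\|^2\big)^{\cdot\cdot}=\|\dot w\|^2-2\frac{b\dot t}{c}\langle w,\dot w\rangle\ge-\frac{b^2\dot t^2}{c^2}\|w\|^2 .$$
Summing, we obtain $\ddot\Gamma\ge\dot t^2\big(1000-8\cdot16\cdot(3/2)^4-\sum_m4^{-m}\big)\ge0$, as claimed.

Let $(\tau,v,\pi)$ be a convex combination of two points of $\Omega$, and let $(t,v,\pi)$ be the corresponding combination in $Y$. Then
$$\Gamma(t,v,\pi)\le\tau\le2<\Gamma(\tfrac12,v,\pi).$$
Increasing $t$ up to $\frac12$ does not take us out of $Y$. By the intermediate value theorem, $(\tau,v,\pi)\in\Omega$.

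*Step 3: The operator $S$.* Choose the $\delta_n$ by Lemma 4.1 for $\nu_n(a,b)=\sqrt{a^2+b^2}$. Put $\theta_n(t)=1$ for $n\in I_m$ and $\theta_n(t)=c_n(t)/c_{n+1}(t)$ for $n=j_m$. For $u\in Q_0$, define $Su=(t,\tilde x,\tilde h)$ by
$$\tilde x_n=\big((1-\delta_n)x_n^2+\delta_{n-1}\theta_{n-1}(t)^2x_{n-1}^2\big)^{1/2},\qquad
\tilde h_{m,n}=Uh_{m,n}+\sqrt{\delta_n/N_m}\;x_ne_1 .$$
Extend $S$ to $X$ by composing it with the metric projection onto $Q_0$. For $u\in Q_0$ we have $\|\tilde x\|\le\|x\|$ and $\|\tilde h_m\|^2\le\rho_m^2+4/N_m=2\rho_m^2$. Thus $S(Q_0)\subseteq Q$, and (14) can be checked by means of (20).

The expression $E_c$ is linear in $c$, homogeneous of degree two in $(w,w')$, invariant under linear isometries and additive over orthogonal sums. If $c(t')\ge0$, it does not increase when $w,w'$ are replaced by their norms. Therefore
$$\sum_nE_{c_n}(\tilde x_n,\tilde x_n')\le\sum_n\Big[(1-\delta_n)E_{c_n}(x_n,x_n')+\delta_nE_{c_{n+1}}\big(\theta_n(t)x_n,\theta_n(t')x_n'\big)\Big]$$
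and
$$E_{q_m}(\tilde h_m,\tilde h_m')=E_{q_m}(h_m,h_m')+\sum_{n\in I_m}\delta_nE_{q_m/N_m}(x_n,x_n').$$
For $n\in I_m$ we have $E_{c_{n+1}}+E_{q_m/N_m}=E_{c_n}$. So (14) follows once we show that, for $n=j_m$,
$$E_{c_n}(x_n,x_n')-E_{c_{n+1}}\big(\theta_n(t)x_n,\theta_n(t')x_n'\big)\ge0. \tag{21}$$

Put $v=c_n(t)x_n$, $v'=c_n(t')x_n'$ and $\psi(t)=(a_n+t)^{-1}-(a_n+2t)^{-1}$. Expanding, we find that the left hand side of (21) equals
$$\tfrac12\psi(t)(v-v')^2-\tfrac12\big[\psi(t)-\psi(t')-\psi'(t')(t-t')\big](v')^2 .$$
On $[0,\frac12]$ we have $\psi\ge0$ and $(a_n+2t)/(a_n+t)\le\frac32$. The latter gives $\psi''(t)=2(a_n+t)^{-3}-8(a_n+2t)^{-3}<0$. This proves (21), and hence (14). Since $0\in Q_0$, $g'(0)=0$ and $S0=0$, we also have $0\in Z$. Assumption 1 is verified.

*Step 4: The iterates.* With $r^k$ and $\zeta_n^k$ from Lemma 4.1, let
$$u^k=(0,r^k,h^k),\qquad h_{m,n}^k=N_m^{-1/2}\zeta_n^k .$$
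Then $\|h_m^k\|^2\le2/N_m\le\rho_m^2$ and $\Gamma(u^k)\le2$, so $u^k\in Q_0$. Since $\theta_n(0)=1$ for all $n$, (16) says that $u^{k+1}=(1-\lambda)u^k+\lambda Su^k$. Consequently, the points $y^k=g'(u^k)\in\Omega$ are generated by (2).

Each block $h_m^k$ tends to zero and has norm at most $\rho_m$, so $\|h^k\|\to0$. The first coordinate of $y^{k_n}$ is therefore
$$\Gamma(u^{k_n})=\tfrac12b_n\beta^2+o(1).$$
Since $b_n$ takes each of the values $1$ and $2$ infinitely often, $\{y^k\}$ does not converge weakly. $\square$
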